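# Binary Identification with Connected Queries Is NP-Hard on a Path

Claude

*Autonomous unpublished manuscript*

## Abstract

A target is drawn from a known distribution on the $n$ vertices of a graph. We may ask whether it lies in any connected set, and we wish to minimize the expected number of questions. Karbasi and Zadimoghaddam gave a constant-factor approximation for this problem and conjectured that it is NP-hard. We prove the conjecture, already for a path. Thus optimal search with interval questions is NP-hard, although optimal search with comparisons and equality tests is polynomial. Under the Exponential Time Hypothesis (ETH), the path case cannot be solved in time $2^{o(n)}$.

On trees we show that the problem is strongly NP-hard, even for subdivided stars and for trees of maximum degree three. It therefore has no fully polynomial approximation scheme unless P = NP. For trees with $\ell$ leaves we give a $(1+\epsilon)$-approximation in time $n^{\ell+O(1)}\epsilon^{-O(1)}$, and we show that ETH rules out time $f(\ell)(n/\epsilon)^{o(\ell)}$.

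**Keywords and phrases** Twenty Questions, Interval Queries, Search Trees, NP-Hardness, Approximation Schemes.

## 1 Introduction

In the binary identification problem (BIP), a target is drawn from a distribution $P$ on $\mathcal N=\{1,\dots,n\}$ and must be found by asking whether it belongs to sets of our choice. With no restriction on the sets, Huffman's algorithm [10] minimizes the expected number of queries. Karbasi and Zadimoghaddam [13] introduced a version, motivated by fault location in sensor networks, in which every query must induce a connected subgraph of a given connected graph on $\mathcal N$. They showed that $4\mathrm H[P]+2$ queries suffice on average, where $\mathrm H[P]$ is the entropy. They conjectured that computing the optimum is NP-hard, and left this open.

We ask how close to the optimum an efficient algorithm can get on the simplest networks. Throughout, $P$ is given by integer weights of total $W$, and logarithms are binary.

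### Searching a Line

On a path, the admissible questions have the form "is the target between $a$ and $b$?". An instance is just a list of weights, and a reduction has no control over which queries are available. We prove that this case is NP-complete (Theorem 7). The proof rests on a pattern of nine weights that forces an optimal strategy to make a binary choice. The reduction has linear size, so under ETH the obvious $2^n\mathrm{poly}(n,\log W)$ dynamic program is optimal up to the constant in the exponent.

### Searching a Tree Network

The hard paths have exponentially large weights. On trees, polynomial weights are enough (Theorem 10). We force an optimal strategy to align the branches of the tree with one another, and we encode Clique in the alignment.

We complement both lower bounds with an algorithm for trees with $\ell$ leaves (Theorem 12). It finds the optimum in time $n^{\ell+O(1)}W^{O(1)}$ and gives a fully polynomial approximation scheme (FPTAS) for each fixed $\ell$. So large weights are necessary for hardness on paths, unless P = NP. Under ETH, the running time cannot be reduced to $f(\ell)(nW)^{o(\ell)}$.

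## 2 Related Work

When the family of tests is part of the input, BIP is NP-complete [11]. The closest result to ours is due to Cicalese, Jacobs, Laber and Molinaro [5]. They study search in a tree where a query reveals on which side of an edge the target lies. They prove NP-completeness for diameter four and for maximum degree 16, and give an FPTAS for bounded degree. Their problem has $n-1$ tests and is polynomial on paths. In ours every subtree is a test, so a reduction must exclude far more strategies. We know of no earlier hardness result for connected queries. A different constraint, a bound on the size of the queries, is studied by Bruno and Vaccaro [2].

On an ordered set, optimal strategies can be computed in polynomial time for comparisons [9], and for comparisons together with equality tests [1, 4]. Both kinds of test are intervals. Theorem 7 shows that these results do not extend to all intervals unless P = NP.

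Dagan, Filmus, Gabizon and Moran [6] proved that comparisons and equality tests achieve $\mathrm H[P]+1$. The vertices of a connected graph can be ordered so that every prefix is connected. Their theorem therefore improves the bound of [13] to $\mathrm H[P]+1$, and our results concern the remaining gap of at most one query.

Several of our tools have precedents. Our algorithm follows [5] in combining a height bound with a dynamic program that is exponential in the height. It uses the visible labels familiar from edge ranking [14], and it contracts queried sets as in Algorithm 1 of [13]. Encoding a clique in the alignment of a few sequences appears in work on common subsequences and supersequences [16]. Naming vertices by numbers with distinct differences is a standard device.

## 3 Path Constraints

We first fix the model and state two lemmas that hold for every connected graph $G$ on $\mathcal N$. All lemmas are proved in Appendix A.

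▶ **Definition 1.** Let $w_x\ge0$ be integer weights with total $W>0$. A *strategy* for a nonempty set $V\subseteq\mathcal N$ is a binary tree $T$ whose nodes are nonempty sets. The root is $V$ and the leaves are singletons. Each internal node $U$ has a query $Q\subseteq\mathcal N$ that is connected in $G$, and its children are $U\cap Q$ and $U\setminus Q$. The *cost* of $T$ is $\sum_{x\in V}w_xd_T(x)$, where $d_T(x)$ is the depth of $\{x\}$. We write $\mathrm{opt}(V)$ for the least cost.

As in [13], a query may contain vertices that have already been ruled out. The optimal expected number of queries is $\mathrm{opt}(\mathcal N)/W$. The problem *Connected BIP* asks whether $\mathrm{opt}(\mathcal N)$ is at most a given integer. It is in NP, since a strategy has $n-1$ queries.

Zero weights are only a convenience. Replacing each $w_x$ by $n^2w_x+1$ turns a cost $c$ into a number in $[n^2c,\,n^2c+n^2)$. Hence a strategy that is optimal for the new positive weights is also optimal for the old ones.

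▶ **Definition 2.** Suppose some vertices of $V$ are declared *heavy* and are given positive integer *masses* $a_x$. The other vertices are *light* and have mass zero. The mass of a set is the sum of the masses of its vertices. In a strategy for $V$:

- a *bundle* is a maximal node of mass zero;
- a *fork* is a node whose children have positive masses $s_1$ and $s_2$.

The *loss* of a fork is $s(1-H_2(s_1/s))$, where $s=s_1+s_2$ and $H_2$ is the binary entropy function.

The bundles partition the light vertices. A loss is nonnegative, and it vanishes exactly when $s_1=s_2$.

▶ **Lemma 3.** *If $V$ has mass $A>0$, then for every strategy $T$ for $V$ the quantity $D(T)=\sum_xa_xd_T(x)$ satisfies*
$$D(T)=A\log A-\sum_{x\text{ heavy}}a_x\log a_x+\sum_{\text{forks}}\mathrm{loss}+\sum_{\text{bundles }U}\mathrm{mass}(\text{parent of }U).$$

In particular, every bundle adds at least one to $D(T)$. The next lemma evaluates the light sets that will remain at the end of a search.

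▶ **Lemma 4.** *Suppose $V$ contains a vertex of weight zero, and its positive weights $b_1\ge\dots\ge b_r$ satisfy $b_i\ge\sum_{j\ge i+2}b_j$ for all $i$. Then $\mathrm{opt}(V)=\sum_i i\,b_i$.*

For the rest of this section, $G$ is a path.

▶ **Definition 5.** A *switch* with unit $M$ is an interval of the form
$$M,\quad 4M,\quad Y^0,\quad M,\quad M,\quad 2M,\quad M,\quad M,\quad Y^1,\quad 4M,\quad M.$$
Each number stands for one vertex of that weight. The *bags* $Y^0$ and $Y^1$ are nonempty intervals.

When $M$ is large, an optimal strategy isolates one bag and leaves the other with the vertices outside the switch.

▶ **Lemma 6.** *Let $V$ consist of a switch and a nonempty set $Z$ of vertices outside it. Put $\omega=w(Z\cup Y^0\cup Y^1)$ and*
$$F=\min_{b\in\{0,1\}}\big(\mathrm{opt}(Z\cup Y^b)+\mathrm{opt}(Y^{1-b})\big).$$
*If $M>5\omega+F$, then $\mathrm{opt}(V)=48M+5\omega+F$.*

▶ **Theorem 7.** *Connected BIP is NP-complete on paths, even with positive weights of $O(n)$ bits. Under ETH, these instances cannot be solved in time $2^{o(n)}$.*

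**Proof.** We reduce from Max-Cut on a loopless multigraph $\Gamma$ with vertices $1,\dots,k$ and edges $1,\dots,m$, where $m\ge1$. This problem is NP-hard, and under ETH it has no $2^{o(k+m)}$ algorithm. These facts follow from the linear-size reductions from 3-SAT in [15, Chapter 9] and the sparsification lemma [12]. For $x\in\{0,1\}^k$, let $\mu(x)$ be the number of edges $uv$ with $x_u=x_v$.

*The bags.* For $1\le s\le3m$, let $\beta_s=4^{3m+1-s}$. We call $s$ a *scale*. Edge $e$ owns the scales $3e-2$, $3e-1$ and $3e$.

For each vertex $u$ of $\Gamma$ and each $b\in\{0,1\}$, the bag $Y_u^b$ contains one vertex of weight zero and three vertices for every edge $e$ at $u$. The three weights are
$$(\beta_{3e-2},\ \beta_{3e-1},\ \beta_{3e})+\begin{cases}(1,0,1)&\text{if }b=0,\\(0,2,0)&\text{if }b=1.\end{cases}$$
We call the added terms *increments*. The order within a bag is arbitrary. Note that $w(Y_u^0)=w(Y_u^1)$.

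We have $\sum_{s'>s}2(\beta_{s'}+2)\le3\sum_{s'>s}\beta_{s'}<\beta_s$. So Lemma 4 applies to any set that consists of at least one zero-weight vertex and at most two vertices of each scale.

In a single bag, the three vertices of an edge have consecutive ranks $\rho-1,\rho,\rho+1$. Their increments contribute $2\rho$ for either value of $b$. Therefore
$$\mathrm{opt}(Y_u^0)=\mathrm{opt}(Y_u^1).\tag{1}$$

*The path.* Concatenate $k$ switches and append a vertex $z$ of weight zero. The path has $n=11k+12m+1$ vertices. Switch $u$ has bags $Y_u^0,Y_u^1$ and unit $M_u$, where
$$M_{k+1}=nB,\qquad M_u=256M_{u+1},$$
and $B$ is the total weight of all bags. All weights have $O(n)$ bits.

For $1\le i\le k+1$ and $x\in\{0,1\}^{i-1}$, let $V_i(x)$ consist of the bags $Y_u^{x_u}$ for $u<i$, the switches $i,\dots,k$, and $z$. Thus $V_1=\mathcal N$.

We show by downward induction that $\mathrm{opt}(V_i(x))\le49M_i$ and that, for $i\le k$, Lemma 6 applies to switch $i$ in $V_i(x)$. The bound holds for $i=k+1$ because all depths are below $n$. For $i\le k$ we have $Z\cup Y_i^b=V_{i+1}(x,b)$, so
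$$\omega\le B+16\sum_{j=i+1}^kM_j\le18M_{i+1},\qquad F\le49M_{i+1}+nB\le50M_{i+1}.$$
Hence $5\omega+F\le140M_{i+1}<M_i$, and Lemma 6 completes the induction.

The weight $\omega$ does not depend on $x$. By (1) and Lemma 6,
$$\mathrm{opt}(V_i(x))=C_i+\min_b\mathrm{opt}(V_{i+1}(x,b)),\tag{2}$$
where $C_i$ does not depend on $x$.

*The last set.* The set $V_{k+1}(x)$ has exactly two vertices of each scale $s$, one from each endpoint of the edge that owns $s$. Their ranks are $2s-1$ and $2s$. If their weights are $\alpha$ and $\alpha'$, their contribution in Lemma 4 is
$$(2s-1)(\alpha+\alpha')+\min(\alpha,\alpha').$$
Sum this over the three scales of an edge $e=uv$. In the first term, the increments of each endpoint contribute $12e-6$, whichever bag was chosen. In the second term, the increments contribute $2$ if $x_u=x_v$ and $0$ otherwise.

Thus $\mathrm{opt}(V_{k+1}(x))=C_{k+1}+2\mu(x)$, with $C_{k+1}$ independent of $x$. By (2),
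$$\mathrm{opt}(\mathcal N)=C_1+\dots+C_{k+1}+2\min_x\mu(x).$$
The $C_i$ are computable in polynomial time, and $n=O(k+m)$. Making the weights positive preserves the $O(n)$ bound on their length. ◀

For comparison, a dynamic program over all subsets $V$, which tries every interval as the first query, solves the path case with $O(n^22^n)$ arithmetic operations.

## 4 Tree Constraints

The switches above act one after another, and each needs its own order of magnitude. On a tree we can force many choices using heavy vertices of a single weight.

▶ **Definition 8.** Let $k,q\ge1$. Let $K>q$ be a power of two, and let $b$ be the least power of two with $b\ge2k+10$. A *scaffold* is a tree made of a *core* and $k+4$ paths attached to it, called *legs*. The core is either a single vertex, or a path of $k+4$ vertices with one leg at each. All core vertices are heavy. The legs are:

- three *frame legs*, with $K$, $K$ and $3K$ light vertices, the first of which is called leg $0$;
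- *variable legs* $1,\dots,k$, with $K-q$ light vertices each;
- a *padding leg* of heavy vertices, whose length brings the total number of heavy vertices to $Kb$.

Read outward from the core, every frame or variable leg is a sequence of pairs (heavy vertex, light vertex). The light vertices have arbitrary weights, with total $B$. Every heavy vertex has mass one and weight $M=nB+1$.

A scaffold has $k+4$ leaves. Depending on its core, it is a subdivided star or has maximum degree three. We number the light vertices of each leg outward, starting from one.

▶ **Definition 9.** An *alignment* is a partition of the light vertices into *columns* $U_1,\dots,U_K$ of the following form. Column $U_j$ contains light vertex $j$ of each short frame leg, and light vertices $3j-2,3j-1,3j$ of the long one. Light vertex $j$ of variable leg $u$ lies in column $j+\sigma_u(j)$, where the *shift* $\sigma_u$ is a nondecreasing function with values in $\{0,\dots,q\}$. We put $\sigma_0\equiv0$.

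The condition on $\sigma_u$ says exactly that the light vertices of leg $u$ occupy distinct columns in increasing order.

▶ **Theorem 10.** *Consider Connected BIP with positive weights bounded by a polynomial in $n$, either on subdivided stars or on trees of maximum degree three. In both cases the problem is NP-complete, and it is W[1]-hard when parameterized by the number $\ell$ of leaves. Under ETH it cannot be solved in time $f(\ell)(nW)^{o(\ell)}$ for any computable $f$.*

**Proof.** The main step is that optimal strategies on a scaffold correspond to alignments.

▶ **Lemma 11.** *On a scaffold,*
$$\mathrm{opt}(\mathcal N)=M\big(Kb\log(Kb)+K\big)+B\big(\log(Kb)+1\big)+\min_{\text{alignments}}\ \sum_{j=1}^K\mathrm{opt}(U_j).$$

We reduce from the question whether a simple graph $\Gamma$ on $\{1,\dots,\nu\}$ has a clique of size $k$, where $2\le k\le\nu$. This problem is NP-hard [15] and W[1]-hard in $k$ [7]. Under ETH it has no $f(k)\nu^{o(k)}$ algorithm [3].

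Give vertex $a$ the *code* $\gamma(a)=a+2\nu a^2$, and put $q=\gamma(\nu)$. For $a\ne a'$, the difference $\gamma(a)-\gamma(a')$ is nonzero and determines $(a,a')$. Indeed, its residue modulo $2\nu$ determines $a-a'$, after which we obtain $a^2-a'^2$ and hence $a+a'$.

*Checks.* A *check* is a triple $(u,v,\varphi)$ with $u\in\{1,\dots,k\}$, $v\in\{0,\dots,k\}\setminus\{u\}$ and $\varphi:\{-q,\dots,q\}\to\{0,\dots,q\}$. We use the following four groups of checks, in this order.

1. For each $u$, the check $(u,0,\varphi)$ with $\varphi(d)=q-|d|$.
2. For each $u$, the check $(u,0,\varphi)$ with $\varphi(d)=0$ if $d$ is a code, and $\varphi(d)=1$ otherwise.
3. For $1\le u<v\le k$, the check $(u,v,\varphi)$ with $\varphi(d)=0$ if $d=\gamma(a)-\gamma(a')$ for adjacent $a,a'$, and $\varphi(d)=1$ otherwise.
4. For each $u$, the check $(u,0,\varphi)$ with $\varphi(d)=|d|$.

Let $R$ be the number of checks. Take a scaffold in which $K$ is the least power of two with $K\ge4q(R+1)$.

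The $i$-th check $(u,v,\varphi)$ has *position* $p=4qi$. It gives weight $q$ to light vertex $p$ of leg $u$. For each $|d|\le q$, it gives weight $\varphi(d)$ to light vertex $p+d$ of leg $v$. All other light vertices have weight zero.

*Penalties.* In any alignment, the vertices of this check lie in columns $p-q,\dots,p+2q$. These ranges are disjoint for different checks. So every column has at most two positive weights, and it also has a vertex of weight zero. By Lemma 4, $\mathrm{opt}(U_j)$ equals $w(U_j)$, plus the smaller positive weight if there are two.

It follows that $\sum_j\mathrm{opt}(U_j)$ equals $B$ plus one *penalty* for each check. The penalty is the weight of the vertex of leg $v$ that shares a column with light vertex $p$ of leg $u$, or zero if there is no such vertex. If $\sigma_v$ is constant on $[p-q,p+q]$, the penalty is $\varphi(\sigma_u(p)-\sigma_v(p))$.

Let $p<p'$ be the positions of the checks for $u$ in groups 1 and 4. Their penalties add up to
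$$q-\sigma_u(p)+\sigma_u(p')\ge q,$$
with equality exactly when $\sigma_u$ is constant on $[p,p']$. Hence the total penalty is at least $kq$.

Suppose it equals $kq$. Then each shift is constant across all checks of groups 2 and 3, and these checks have no penalty. By group 2, the constant value of $\sigma_u$ is a code $\gamma(a_u)$. By group 3, the vertices $a_1,\dots,a_k$ are distinct and pairwise adjacent. Conversely, if $a_1,\dots,a_k$ is a clique, the constant shifts $\gamma(a_u)$ have total penalty $kq$.

By Lemma 11, the existence of a $k$-clique is therefore equivalent to an explicit upper bound on $\mathrm{opt}(\mathcal N)$. We have $\ell=k+4$ and $n\ge\nu$. Both $n$ and $W$ are $\nu^{O(1)}$, also after the weights are made positive. All the claims follow. ◀

Costs are integers below $nW$, so a $(1+\epsilon)$-approximation with $\epsilon=1/(nW)$ is exact. Hence neither class of trees admits an FPTAS unless P = NP. Under ETH, neither admits a $(1+\epsilon)$-approximation in time $f(\ell)(n/\epsilon)^{o(\ell)}$.

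## 5 Tree Constraints with Few Leaves

We now show that the exponent in Theorem 10 has the right order, and that paths admit an FPTAS.

▶ **Theorem 12.** *On a tree with $\ell$ leaves, an optimal strategy can be computed in time $n^{\ell+O(1)}W^{O(1)}$. For $0<\epsilon\le1$, a $(1+\epsilon)$-approximate strategy can be computed in time $n^{\ell+O(1)}\epsilon^{-O(1)}$, after a polynomial-time rounding of the weights.*

The algorithm optimizes over the following objects.

▶ **Definition 13.** A *plan* on a connected set $S$ is a rooted tree with vertex set $S$ and positive integer labels on its edges. Its edges need not be edges of $G$. We require that:

- the descendants of each vertex, including the vertex itself, form a connected set in $G$;
- between any two edges with the same label there is an edge with a smaller label.

The *cost* of a vertex $x$ is $w_x$ times the largest label on an edge at $x$. The cost of the plan is the sum of these costs. A label is *visible* if it occurs on an edge with no smaller label between that edge and the root.

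**Proof of Theorem 12.** We may assume that $n\ge2$ and that the weights are positive. We use two lemmas.

▶ **Lemma 14.** *With positive integer weights, every optimal strategy has height at most $L=12(\lfloor\log W\rfloor+1)$.*

▶ **Lemma 15.** *Let $G$ be a tree. Every strategy for $\mathcal N$ of height at most $L$ yields a plan on $\mathcal N$ with labels at most $L$ and no greater cost. Every plan on $\mathcal N$ yields, in polynomial time, a strategy of no greater cost.*

It thus suffices to find a cheapest plan with labels in $\{1,\dots,L\}$. Consider such plans on $S$ with root $x$ and set of visible labels $\Lambda$. Let $A[S,x,\Lambda]$ be the least total cost of the vertices other than $x$, or $\infty$ if there is no such plan.

The largest label at the root is $\max\Lambda$. Indeed, the labels at the root are visible, and no visible label exceeds the first label on the path to its edge. The optimum is therefore the minimum of $A[\mathcal N,x,\Lambda]+w_x\max\Lambda$ over $x$ and $\Lambda\ne\emptyset$.

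We have $A[\{x\},x,\emptyset]=0$. For $|S|\ge2$ we claim that
$$A[S,x,\Lambda]=\min\Big(A[S_0,x,\Lambda_0]+A[S_1,y,\Lambda_1]+w_y\max(\Lambda_1\cup\{t\})\Big).\tag{3}$$
The minimum is over partitions of $S$ into connected sets $S_0\ni x$ and $S_1$, vertices $y\in S_1$, label sets $\Lambda_0,\Lambda_1$, and labels $t\notin\Lambda_1$. We require $\Lambda$ to be the *disjoint* union of $\Lambda_0$ and $\{t\}\cup\{s\in\Lambda_1:s<t\}$.

To prove (3), take plans on $S_0$ and $S_1$ with roots $x,y$ and visible sets $\Lambda_0,\Lambda_1$. Attach $y$ below $x$ by an edge labelled $t$. The condition on labels fails exactly when $t\in\Lambda_0\cup\Lambda_1$ or some $s<t$ lies in $\Lambda_0\cap\Lambda_1$. Otherwise we obtain a plan with the stated visible set and cost.

Conversely, every plan on $S$ arises in this way. In the subtree of $G$ induced by $S$, contract the descendant set of each child of $x$. The resulting tree has a leaf other than $x$. Let $S_1$ be the corresponding descendant set. Then $S_0=S\setminus S_1$ is connected, which proves (3).

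A connected subgraph of $G$ has at most $\ell$ leaves and is determined by them, so there are at most $n^\ell$ sets $S$. Each has fewer than $n$ partitions into two connected sets. The table can therefore be filled in time $n^{\ell+O(1)}4^LL^{O(1)}=n^{\ell+O(1)}W^{O(1)}$.

For the approximation, put $N=\lceil n^2/\epsilon\rceil$ and solve the instance with weights $\lfloor Nw_x/W\rfloor+1$. Their total is at most $N+n$. A strategy that asks $E$ queries on average under $P$ has new cost between $NE$ and $NE+n^2$. So the strategy we find asks at most $\epsilon$ more queries on average than the optimum, which asks at least one. ◀

## 6 Conclusion

Unless P = NP, the constant-factor approximation of [13] for graph constraints cannot be improved to an exact polynomial algorithm on paths, or to an FPTAS on trees. An FPTAS does exist on trees with a bounded number of leaves, and under ETH its exponent cannot be sublinear in that number. Our algorithm uses the fact that two subtrees of a tree have a connected intersection. We do not know whether an FPTAS exists on grids of fixed width, where this property fails.

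## A Proofs

### Proof of Lemma 3

The quantity $D(T)$ is the sum of the masses of the internal nodes. An internal node of positive mass is either a fork or the parent of exactly one bundle. At a fork,
$$s=\mathrm{loss}+(s\log s-s_1\log s_1-s_2\log s_2).$$
Summed over all forks, the terms in parentheses telescope to $A\log A-\sum_{x\text{ heavy}}a_x\log a_x$. ◀

### Proof of Lemma 4

Querying single vertices in order of decreasing weight costs $\sum_i i\,b_i$. For the lower bound, allow all queries and run Huffman's algorithm. It first merges the zeros into one item.

Suppose it has merged the zeros and $b_{i+1},\dots,b_r$ into one item. If $i\ge2$, both this item and $b_i$ have weight at most $b_{i-1}$, so they may be merged next. If $i=1$, they are the only items left. The resulting Huffman tree has $b_i$ at depth $i$. ◀

### Proof of Lemma 6

Declare the nine displayed vertices heavy, and all other vertices of $V$ light. The heavy vertices form three runs, with masses
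$$(1,4),\qquad(1,1,2,1,1),\qquad(4,1).$$
The partial sums of the masses are $0,1,5,6,7,9,10,11,15,16$. The only pairs that differ by $8$ are $(1,9)$ and $(7,15)$. So there are exactly two intervals of mass $8$:
$$I_0=(4M,Y^0,M,M,2M),\qquad I_1=(2M,M,M,Y^1,4M).$$
Neither can be extended by a light vertex, because the vertices adjacent to it are heavy.

*Upper bound.* Query $I_0$. After a positive answer, query the vertices of masses $4,2,1,1$ one at a time. They get depths $2,3,4,5$ and contribute $23$ to $D$. The set $Y^0$ remains at depth $5$.

After a negative answer, query the remaining vertex of mass $4$. Then query the pair of unit vertices just before $Y^1$, and then each of the other two unit vertices. Splitting the pair takes one more query. These five vertices get depths $2,4,4,4,5$ and contribute $25$ to $D$. The set $Z\cup Y^1$ remains at depth $5$.

Continue optimally on both light sets. Starting with $I_1$ is symmetric, so
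$$\mathrm{opt}(V)\le48M+5\omega+F<49M.$$

*Lower bound.* Let $T$ be optimal. Then $D(T)\le48$. Here $A\log A-\sum a_x\log a_x=64-18=46$, so Lemma 3 gives
$$\sum_{\text{forks}}\mathrm{loss}+\sum_{\text{bundles }U}\mathrm{mass}(\text{parent of }U)\le2.\tag{4}$$
Hence $T$ has one or two bundles.

Suppose it has one. Then one child $S$ of the root contains only heavy vertices. We claim that $S$ lies within one run. Otherwise some bag vertex $y$ lies between two vertices of $S$. An interval containing $S$ would contain $y$. An interval containing $y$ and a vertex of $Z$ would contain a vertex of $S$. So no interval separates $S$ from $V\setminus S$, a contradiction.

Thus $S$ has mass at most $6$, and the root is a fork.

- If $S$ has mass at most $5$, the root has loss at least $16(1-H_2(5/16))>1.6$.
- If $S$ has mass $6$, the root has loss $16(1-H_2(6/16))>0.7$. By Lemma 3 applied to $S$, the losses in the subtree of $S$ add up to an integer minus $6\log6=15.50\ldots$. Being nonnegative, their sum exceeds $0.4$.

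In both cases the total loss exceeds $1$, which contradicts (4).

So there are two bundles. By (4), their parents have mass one and every fork halves its mass. In particular the root is a fork, and its query is $I_{1-b}$ for some $b$. Both children of the root contain light vertices, so the two bundles are exactly $Y^{1-b}$ and $Z\cup Y^b$.

It takes four halvings to reach mass one, so both bundles have depth at least $5$. Moreover $D(T)=48$. Hence $T$ costs at least $48M+5\omega+F$. ◀

### Proof of Lemma 11

*Upper bound.* Fix an alignment. We extend each column $U_j$ to a *block* $X_j$ with exactly $b$ heavy vertices. First, each light vertex brings the heavy vertex of its pair, and the core joins $X_1$. At this point a block has at most $(k+4)+5+k<b$ heavy vertices. We then fill $X_1,\dots,X_K$, in this order, with consecutive segments of the padding leg, going outward.

Each union $X_1\cup\dots\cup X_j$ is connected. Binary search therefore finds the block of the target with exactly $\log K$ queries.

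Two heavy vertices of $X_j$ lie between its three light vertices on the long frame leg. The other $b-2$ heavy vertices, together with $X_1\cup\dots\cup X_{j-1}$, form a connected set. Grow this set one vertex at a time, keeping it connected. This orders the $b-2$ vertices so that every prefix is the intersection of $X_j$ with a connected query.

Use such queries to split off groups of sizes $b/2,b/4,\dots,2$ in turn, and to search each group by halving. Then query the last two heavy vertices individually.

One heavy vertex of the block gets depth $\log(Kb)+1$, and the others get depth $\log(Kb)$. The column $U_j$ remains at depth $\log(Kb)+1$. Continuing optimally on each column gives the claimed cost.

*Lower bound.* Let $T$ be optimal, and put $\Delta=D(T)-Kb\log(Kb)$, which is an integer. The light vertices cost less than $M$ in any strategy, so the upper bound gives $\Delta\le K$. Let $t$ be the number of bundles of $T$.

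An *arch* of a bundle $U$ is a pair of vertices of $U$ on the same leg with no vertex of $U$ between them. It is *short* if just one vertex, necessarily heavy, lies between them. Otherwise it is *long*.

Let $y$ lie strictly inside an arch of $U$. Consider the query at the lowest common ancestor of $U$ and $\{y\}$ in $T$. Since $G$ is a tree, this query cannot contain $U$ and miss $y$. So it contains $y$ and misses $U$. Being connected, it lies strictly inside the arch. We draw two consequences.

*Long arches.* Let $y$ be the first light vertex inside a long arch, going outward, and let $U'$ be its bundle. The query above contains $U'$. So $U'$ lies inside the arch, is confined to one leg, and has $y$ as its first vertex. We *assign* the arch to $U'$.

The bundle $U'$ determines $y$, hence the inner end of the arch, and hence the arch. So a bundle is assigned at most one arch, and only if it is confined to one leg.

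*Short arches.* If $y$ is the middle vertex of a short arch of $U$, then $\{y\}$ is the query at an ancestor of $U$ that contains $y$. Call the arch *cheap* if this ancestor has mass at most two, and *expensive* otherwise. The ancestors of $U$ are nested sets, so $U$ has at most two cheap arches.

An expensive arch gives a fork of mass $s\ge3$ whose loss is
$$s(1-H_2(1/s))\ge3(1-H_2(1/3))>0.24.$$
Different expensive arches give different forks. If there are $r$ expensive arches in all, Lemma 3 yields
$$\Delta\ge t+0.24r.\tag{5}$$

*Counting.* Each of the $5K$ light vertices on the frame legs is either the first vertex of its bundle on that leg, or the outer end of exactly one arch. We charge these vertices as follows.

- A first vertex, or the outer end of a cheap arch, is charged to its own bundle.
- The outer end of a long arch is charged to the bundle to which the arch is assigned.

At most $r$ vertices remain uncharged. A bundle confined to one leg receives at most $1+2+1=4$ charges. Any other bundle receives at most $3+2=5$. Hence $5K\le5t+r$. Together with (5), this gives
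$$K\ge\Delta\ge t+0.24r\ge K+0.04r.$$
Thus $r=0$ and $\Delta=t=K$, and every bundle receives exactly five charges. So every bundle meets all three frame legs and has two cheap arches on them.

*The bundles form an alignment.* No bundle is confined to one leg, so there are no long arches anywhere. There are no expensive arches, and all cheap arches are on frame legs. Therefore each bundle has at most one vertex on each variable leg.

Each of the $K$ bundles meets both short frame legs, so it has exactly one vertex on each. Its two cheap arches then lie on the long frame leg, where it has exactly three vertices.

Let $U_j$ be the bundle that contains light vertex $j$ of leg $0$. For $i<j$, the query that separates $U_i$ from $U_j$ contains one of them. It meets several legs, so it meets every leg in an initial segment. Looking at leg $0$, we see that it contains $U_i$ and misses $U_j$. Thus the vertices of $U_i$ precede those of $U_j$ on every leg, and $U_1,\dots,U_K$ is an alignment.

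Finally, since $\Delta=t$, Lemma 3 shows that every fork halves its mass and that the parent of every bundle has mass one. So each bundle has depth at least $\log(Kb)+1$. The heavy vertices cost $M(Kb\log(Kb)+K)$, and the light vertices cost at least $B(\log(Kb)+1)+\sum_j\mathrm{opt}(U_j)$. ◀

### Proof of Lemma 14

For a nonempty set $V$, let $\mathrm H(V)$ be the entropy of $P$ conditioned on $V$. Every strategy for $V$ costs at least $w(V)\mathrm H(V)$.

Order the vertices of $G$ so that all prefixes are connected. Gilbert and Moore [8] showed that, on any ordered set, prefix queries suffice to find the target with an expected number of queries at most the entropy plus two. Hence $\mathrm{opt}(V)\le w(V)(\mathrm H(V)+2)$.

Let $V$ be a node of an optimal strategy, and let $V'$ be a node twelve levels below it. Then $V'$ and the twelve nodes that hang off the path from $V$ to $V'$ partition $V$ into sets $V_1,\dots,V_{13}$. The subtree at $V$ is optimal for $V$. By the chain rule for entropy,
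$$\mathrm{opt}(V)\ge12w(V')+\sum_iw(V_i)\mathrm H(V_i)\ge12w(V')+w(V)\big(\mathrm H(V)-\log13\big).$$
Thus $12w(V')\le(2+\log13)w(V)<6w(V)$. The weight more than halves every twelve levels, and it never falls below one. ◀

### Proof of Lemma 15

*From plans to strategies.* For each edge of a plan, the descendant set of its lower endpoint is an admissible query. It reveals on which side of the edge the target lies.

We keep the remaining candidates as a connected part of the plan. We always query the edge with the smallest label in this part, which is unique by the condition on labels. The labels queried are then strictly increasing, and the last edge queried for a target $x$ is incident with $x$. So the depth of $x$ is at most the largest label at $x$.

*From strategies to plans.* We first show that the queries of a strategy on a tree can be chosen pairwise nested or disjoint, without changing its nodes. We use induction on $|V|$, for strategies for any set $V$ in any tree. Let $Q$ be the first query.

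- In the positive branch, intersect all queries with $Q$. The intersections are connected, so we get a strategy for $V\cap Q$ in the tree induced by $Q$.
- In the negative branch, contract $Q$ to one vertex and replace each query by its image. We get a strategy for $V\setminus Q$ in the contracted tree.

Apply induction to both branches and undo the contraction. The queries of the positive branch lie in $Q$. Those of the negative branch contain $Q$ or avoid it. This proves the claim.

Now take such a strategy for $\mathcal N$. Consider the family consisting of $\mathcal N$ and the $n-1$ queries. Map each vertex to the smallest member that contains it. Any two vertices are separated by some query, so the map is injective. The family has at most $n$ members, so it has exactly $n$, and the map is a bijection.

Inclusion of members thus defines a rooted tree on $\mathcal N$ whose descendant sets are the members of the family. Its edges correspond to the queries. Label each edge with one plus the depth of the node at which its query is made. All labels are at most $L$.

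By induction on depth, every node of the strategy is a connected part of this rooted tree, and its query cuts an edge inside that part. Two edges with equal labels are cut in different branches of the strategy. The edge cut at their lowest common ancestor lies between them and has a smaller label. So we have a plan.

Every edge at $x$ is cut at a node that contains $x$, so its label is at most the depth of $x$. Hence the plan costs no more than the strategy. ◀
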